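# The Sharp Penalty Threshold for GAN Estimation of Lipschitz Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

González-Sanz, De Lara, Béthune and Loubes estimate an optimal transport map by minimizing, over $L$-Lipschitz generators, the quadratic cost plus $\lambda_n$ times a Wasserstein-1 misfit. Their consistency theorem caps the growth of $\lambda_n$, although a larger weight only enforces the push-forward constraint more strictly. We show that a cap is necessary, and we determine it. When $L$ exceeds the Lipschitz constant of the true map, consistency for all regular pairs of distributions holds if and only if $\lambda_n=o(n^{1/d})$, in every dimension $d\ge1$. For $d\le2$ this is more than the classical matching rates allow. The explanation is an elastic form of the Ajtai–Komlós–Tusnády theorem. If one of two uniform samples may first be deformed by a $(1+s)$-Lipschitz map, with $n^{-1/2}\le s\le1/2$, their distance drops from $\sqrt{\log n/n}$ to exact order $\sqrt{\log(1/s)/n}$ in the plane, and from $n^{-1/2}$ to exact order $1/(sn)$ on the line.

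## 1 Introduction

Given two probability densities $P$ and $Q$ with compact supports in $\mathbb R^d$, the *optimal transport map* $T_0$ minimizes $\|I-T\|^2_{L^2(P)}$ under the push-forward constraint $T_\sharp P=Q$. In statistics one only observes independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, with empirical measures $P_n$ and $Q_n$.

Minimax rates for estimating $T_0$ are attained, up to logarithms, by wavelet and plug-in constructions [11, 13]. Adversarial methods instead turn the constraint into a penalty [5]. González-Sanz et al. [10] gave such a method a statistical guarantee. Their estimator is
$$G_n\in\operatorname*{argmin}_{G\in\mathcal G_n}\mathcal L_n(G),\qquad \mathcal L_n(G):=\|I-G\|^2_{L^2(P_n)}+\lambda_n\mathcal W_n(G_\sharp P_n,Q_n),\tag{1}$$
where $\mathcal G_n$ is a class of networks with Lipschitz bound $L$, and $\mathcal W_n$ is a neural proxy for the Wasserstein-1 distance. They prove uniform convergence when $\lambda_n$ tends to infinity slowly enough.

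Why should $\lambda_n$ be limited at all? The population problem corresponds to $\lambda=\infty$, and one might expect the Lipschitz bound alone to prevent overfitting. In this paper we ask *how large the penalty can be*. Let $L_0$ be the Lipschitz constant of $T_0$. For accurate networks and weights above an explicit constant, the conditions on $\lambda_n$ are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Sufficient, from [10] | $o(\sqrt{n/\log n})$ | $o(\sqrt n/\log n)$ | $o(n^{1/d})$ |
| Necessary and sufficient over pairs with $L_0\le L$ | $o(\sqrt n)$ | $o(\sqrt{n/\log n})$ | $o(n^{1/d})$ |
| Necessary and sufficient over pairs with $\mu L_0\le L$, for any fixed $\mu>1$ | $o(n)$ | $o(\sqrt n)$ | $o(n^{1/d})$ |

The mechanism is that a generator spends its unused Lipschitz budget on fitting the sampling noise. In low dimension this changes the order of the misfit. In every dimension a misfit of order $n^{-1/d}$ remains, with a constant that depends on the transport map being perturbed. Once $\lambda_n$ reaches the order $n^{1/d}$, the loss can prefer a non-optimal transport map that fits the noise better.

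Apart from [10], the closest work concerns random matching. Ajtai, Komlós and Tusnády [1] found the planar rate without deformation. Dymond [8] used a dyadic construction of Rivière and Ye [14] to map random lattice sets onto a grid with a polylogarithmic Lipschitz constant. Our upper bound adds a stopping rule to that construction, which keeps the constant arbitrarily close to one. Nearly isometric changes of variable and Whitney decompositions appear in the planar matching analysis of [2]. Benjamini et al. [3] study exact bi-Lipschitz matchings on the line, where close pairs are an obstruction; one of our lower bounds uses close triples. Optimal Lipschitz generators with a continuous source are studied in [15]. To our knowledge, neither the elastic matching rates nor the necessity of a cap on $\lambda_n$ was known.

**Outline.**

1. Section 2 determines how well a Lipschitz map can match two samples.
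2. Section 3 specifies the estimator and states the threshold.
3. Section 4 describes the distributions on which a large penalty fails.

The proofs are in the appendix.

**Notations.** The Euclidean norm is $|\cdot|$, the centered closed ball of radius $R$ is $B_R$, and $\mathcal P_K$ is the projection onto a closed convex set $K$. The supports of $P$ and $Q$ are $\Omega_P$ and $\Omega_Q$, and $U$ is the uniform law on $[0,1]^d$. A prime on an empirical measure denotes an independent copy. We write $\mathcal W$ and $\mathcal W_2$ for the Wasserstein distances of orders 1 and 2. The *misfit* of a map $G$ is
$$w_n(G):=\mathcal W(G_\sharp P_n,Q_n)=\min_{\sigma}\frac1n\sum_i|G(x_i)-y_{\sigma(i)}|,$$
the minimum being over permutations. Positive constants $c,C$ never depend on $n$ and may change between lines.

## 2 Lipschitz matching of two samples

### 2.1 Matching without deformation

For real $m\ge1$, set
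$$\beta(m):=\begin{cases}\sqrt m&d=1,\\ \sqrt{\log 2m}&d=2,\\ 1&d\ge3,\end{cases}\qquad a_m:=m^{-1/d}\beta(m).$$
We use three classical estimates [1, 6, 12]. They hold for all integers $m\ge1$, with constants depending only on $d$.

- **(M1)** $\mathbb E\,\mathcal W(\nu_m,\nu)\le Ca_m$ for every law $\nu$ on $[0,1]^d$.
- **(M2)** $\mathbb E\,\mathcal W_2^2(U_m,U)\le Ca_m^2$.
- **(M3)** $\mathbb P(\mathcal W(U_m,U_m')\ge ca_m)\ge1/2$.

### 2.2 Elastic matching

For a *slack* $s\ge0$, define
$$\omega_n(s):=n^{-1/d}\,\beta\big(\min\{n,\max\{1,s^{-2}\}\}\big).$$
Thus $\omega_n(0)=a_n$, while $\omega_n(s)\asymp n^{-1/d}$ for fixed $s>0$.

**Theorem 1.** *Let $P=Q=U$ and $\bar s>0$. There are $c,C>0$ such that, for all large $n$ and all $s\in[0,\bar s]$,*
$$c\,\omega_n(s)\le\mathbb E\inf_{\operatorname{Lip}(G)\le1+s}w_n(G)\le C\,\omega_n(s).$$

In words, a slack $s$ removes the fluctuations of regions holding more than $s^{-2}$ points, and leaves the cost of matching inside such regions. The upper bound comes from straightening each sample.

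**Proposition 2.** *For $n\ge1$ and $0<s\le1$, there is a random homeomorphism $\Phi$ of $[0,1]^d$, equal to the identity on the boundary, such that $\operatorname{Lip}(\Phi-I)\le s/3$ and*
$$\mathbb E\,\mathcal W_2^2(\Phi_\sharp U_n,U)\le C\omega_n(s)^2,\qquad C=C(d).$$
*Moreover, $\mathbb E\|\Phi-I\|_\infty^2$ tends to zero. It is $O(n^{-1})$ if $d=1$, and $O(n^{-3/4})$ if $d=2$.*

There are two lower bounds. The first shows that no fixed Lipschitz constant beats the order $n^{-1/d}$.

**Proposition 3.** *Let $K$ be a cube, $V$ an open set, $p\in(0,1]$, $S\ge1$ and $\delta>0$. Let $P,Q$ be compactly supported, with $P\ge p\,\mathrm{Leb}$ on $K$ and $Q\le p^{-1}\mathrm{Leb}$ on $V$. There is $C=C(K,p)$ such that, with probability tending to one,*
$$w_n(G)\ge\exp(-CS^{3d})\,n^{-1/d}$$
*for every $G$ that is $S$-Lipschitz on $K$ and satisfies $G(K)+B_\delta\subset V$.*

The second captures the dependence on a small slack.

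**Proposition 4.** *Let $d\le2$ and $K=[0,1]^d$. Suppose that $P$ has constant density $p>0$ on $K$, and that $Q=T_\sharp P$, where $T=I$ on $K$ and $\mathcal P_K\circ T=\mathcal P_K$. For each $\eta>0$ there are $c,s_0,n_0>0$ with the following property. If $n\ge n_0$ and $0\le s\le s_0$, then with probability at least $1-\eta$,*
$$w_n(G)\ge c\,\omega_n(s)$$
*for every $G$ with $(1+s)$-Lipschitz coordinates such that $|G-T|\le1/20$ on $\Omega_P$.*

## 3 GAN estimator

### 3.1 Optimal transport setup

Fix a radius $R>0$ and a generator bound $L>0$. We assume that $\Omega_P,\Omega_Q\subset B_R$, together with the following.

- **(S1)** $\Omega_P$ is the closure of a connected Lipschitz domain, on which $P$ has a positive Hölder continuous density $\rho$.
- **(S2)** $T_0=\nabla f_0$, where $f_0$ is $C^2$ on a convex neighborhood of $\Omega_P$, and $\alpha\preceq\nabla^2f_0\preceq L_0$ there for some $\alpha>0$.

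For $\mu\ge1$, let $\mathcal S(\mu)$ be the set of pairs $(P,Q)$ satisfying these assumptions with $\mu L_0\le L$. Unlike [10], we do not tie the other regularity constants to $L$. Hölder continuity is used only for $d\le2$, in the next result.

**Proposition 5.** *Assume (S1) and fix $s>0$. There is a random homeomorphism $\Phi$ of $\Omega_P$, with $\Phi$ and $\Phi^{-1}$ both $(1+s)$-Lipschitz, such that*
$$\mathbb E\big[\mathcal W(\Phi_\sharp P_n,P)+\|\Phi-I\|_\infty^2\big]\le Cn^{-1/d},\qquad C=C(P,s).$$

### 3.2 GAN setup

We need only the following properties of the networks and weights.

- **(G1)** On probability measures on $B_R$, we have $\max\{0,\mathcal W-2\epsilon_n\}\le\mathcal W_n\le\mathcal W$.
- **(G2)** Every $G\in\mathcal G_n$ has the form $\mathcal P_{B_R}\circ N$, where the coordinates of $N$ are $L$-Lipschitz. Every $L$-Lipschitz map from $B_R$ to itself is within uniform distance $\varepsilon_n$ of an element of $\mathcal G_n$.
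- **(G3)** $\lambda_n\ge6R$ and $\lambda_n\varepsilon_n\to0$.

The GroupSort discriminators and generators of [10] satisfy (G1) and (G2), with accuracies governed by their sizes. We state (G2) coordinatewise because that is what their weight constraints guarantee. The class of all $L$-Lipschitz maps into $B_R$, with $\mathcal W_n=\mathcal W$, is also covered.

Below, $G_n$ is any measurable solution of (1), and uniform errors are taken on $\Omega_P$.

### 3.3 Main theorem

We begin with an error bound.

**Theorem 6.** *Assume (S1), (S2) and (G1)–(G3). Set $r_n:=n^{-1/d}$ if $L_0<L$, and $r_n:=a_n$ if $L_0=L$. Then*
$$\mathbb E\|G_n-T_0\|^2_{L^2(P)}+\mathbb E\|G_n-T_0\|_\infty^{d+2}\le C(\lambda_nr_n+\lambda_n\varepsilon_n+\epsilon_n).$$

In particular, $\lambda_n$ need not diverge. On the line, when $L_0<L$, a constant weight and sufficiently accurate networks give the parametric rate $1/n$. We do not claim that the bound is minimax for $d\ge2$. The range of weights for which it gives consistency, however, is exact.

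**Theorem 7.** *Assume (G1)–(G3) and $\epsilon_n=o(n^{-1/d})$. Fix $\mu\ge1$. Then*
$$\|G_n-T_0\|_\infty\to0\ \text{ in probability for every }(P,Q)\in\mathcal S(\mu)$$
*if and only if*
$$\lambda_n=o(n^{1/d})\ \text{ when }\mu>1,\qquad\lambda_n=o(1/a_n)\ \text{ when }\mu=1.$$
*If the condition fails, there are $\delta>0$ and a pair in $\mathcal S(\mu)$, with $C^\infty$ densities on cubes, such that $\mathbb P(\|G_n-T_0\|_\infty>\delta)\ge0.9$ for infinitely many $n$.*

Hence an arbitrarily small safety margin in $L$ raises the threshold to $n^{1/d}$, and no margin raises it further.

The failure also occurs under the exact hypotheses of [10]. For large $L$, the main theorem there becomes false if its cap is relaxed to $\lambda_n=O(n^{1/d})$; see the remark ending Appendix H.

## 4 A mirror example

As in the experiments of [10], we use a map acting coordinate by coordinate. Fix a smooth $\xi:[0,1]\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. For $\Lambda\ge2$, set
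$$h:=\big(1+(\Lambda^2-1)\xi\big)^{-1/2},\qquad q(t):=\int_0^th,\qquad\psi(u):=(q(u_1),\dots,q(u_d)).$$
Let $P:=\psi_\sharp U$, and let $Q:=(-I)_\sharp P$ be its mirror image.

The optimal map applies $q(t)\mapsto-q(1-t)$ to each coordinate. Its slope is $h(1-t)/h(t)\in[\Lambda^{-1},\Lambda]$, so (S1) and (S2) hold with $L_0=\Lambda$. It dilates the dense corner of $P$ by the factor $\Lambda$. The reflection $-I$ also pushes $P$ to $Q$. Being an isometry, it leaves much more of the Lipschitz budget available.

**Proposition 8.** *Consider either of the following cases.*

- *(a) $\mu\ge4$, $\Lambda$ is large enough in terms of $d$ and $\mu$, and $r_n=n^{-1/d}$.*
- *(b) $d\le2$, $\mu=1$, $\Lambda=2$, and $r_n=a_n$.*

*There is $c_*>0$ such that, for all large $n$, both statements below hold together with probability at least $0.9$.*

1. *Every $G$ with $\mu\Lambda$-Lipschitz coordinates and $\|G-T_0\|_\infty\le1/80$ has $w_n(G)\ge2c_*r_n$.*
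2. *Some $\mu\Lambda$-Lipschitz map $F:\Omega_P\to\Omega_Q$ has $w_n(F)\le c_*r_n$.*

When $\lambda_nr_n$ is large, this gap outweighs the difference in transportation cost.

## 5 Conclusion

The cap on the penalty is a real feature of the estimator (1). With any margin in the Lipschitz bound it sits at $n^{1/d}$, the inverse of the best misfit a Lipschitz generator can reach.

Our statements concern exact minimizers and convergence in probability, and the negative half requires an accurate discriminator. We have not determined how a coarse discriminator changes the threshold. It also remains to identify the limit of $G_n$ when $\lambda_n$ is proportional to $n^{1/d}$. The mirror example suggests that an elastic energy is then added to the Monge cost.

## A Proof of Proposition 2

We use Lemma 1 of [14], restated as Lemma 3.3 of [8]. It is immediate for $d=1$.

**Lemma 9 (Rivière–Ye).** *Cut $[0,1]^d$ into two halves by a coordinate hyperplane, and let $|\theta|\le1/2$. There is a homeomorphism $\Psi$ of the cube, equal to the identity on the boundary, with $\operatorname{Lip}(\Psi-I)\le C|\theta|$, whose Jacobian is almost everywhere $1+\theta$ on the first half and $1-\theta$ on the second.*

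**Step 1: construction.** Bisect the cube repeatedly, cycling through the coordinates. Boxes of generation $k$ have volume $2^{-k}$, aspect ratio at most 2, and diameter at most $C2^{-k/d}$. Let $N_J$ be the number of sample points in a box $J$. If $J$ has halves $J_1,J_2$, put $\theta_J:=(N_{J_1}-N_{J_2})/N_J$.

Set $m:=\min\{n,s^{-2}\}$ and $m_k:=n2^{-k}$. Let $k^*$ be the largest integer with $m_{k^*}\ge m$. For a small constant $c_0=c_0(d)$, define
$$\tau_k:=c_0\,s\,2^{-(k^*-k)/4}.$$
Starting from the cube, split a box $J$ of generation $k<k^*$ if $|\theta_J|\le\tau_k$, and otherwise declare it a leaf. Boxes reached at generation $k^*$ are also leaves.

For a reached box of generation $k$, the ratio $N_J/m_k$ is a product of factors $1\pm\theta$ over its ancestors. It therefore lies in $[1/2,2]$. In particular $N_J\ge1$.

Let $f_k$ be the probability measure that spreads mass $N_J/n$ uniformly on each reached box $J$ of generation $k$ and on each earlier leaf. Let $\Psi_k$ be the rescaled map of Lemma 9, with $\theta=\theta_J$, on each split box $J$ of generation $k$, and the identity elsewhere. Then $(\Psi_k)_\sharp f_{k+1}=f_k$ and $\operatorname{Lip}(\Psi_k-I)\le C\tau_k$. Hence $\Phi:=\Psi_0\circ\dots\circ\Psi_{k^*-1}$ pushes $f_{k^*}$ to $U$, and
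$$\operatorname{Lip}(\Phi-I)\le\prod_k(1+C\tau_k)-1\le s/3.$$

**Step 2: matching cost.** Let $\nu_J$ be the normalized empirical measure in $J$, and $U_J$ the uniform law on $J$. Transporting within leaves gives
$$\mathcal W_2^2(\Phi_\sharp U_n,U)\le4\sum_{J\text{ leaf}}\frac{N_J}n\mathcal W_2^2(\nu_J,U_J).$$
By (M2), the leaves of generation $k^*$ contribute at most $C\omega_n(s)^2$ in expectation.

Now let $J$ be a reached box of generation $k=k^*-j$, with $j\ge1$. This forces $m=s^{-2}$. Given all counts up to generation $k+1$, the points in each half of $J$ are independent and uniform. Apply (M2) in each half, and then equalize the halves by the monotone map in one coordinate. Since $Na_N^2$ is nondecreasing in $N$, the conditional expectation of $\mathcal W_2^2(\nu_J,U_J)$ is at most
$$C2^{-2k/d}(a_{m_k}^2+\theta_J^2).$$

Given only the counts up to generation $k$, the variable $\theta_J$ is an average of $N_J$ independent signs, and $N_J\tau_k^2\ge c2^{j/2}$. Hoeffding's inequality, the bound $\mathbb E\theta_J^4\le3N_J^{-2}$ and Cauchy–Schwarz give, conditionally,
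$$\mathbb E\big[(a_{m_k}^2+\theta_J^2)\mathbf 1_{|\theta_J|>\tau_k}\big]\le Ca_{m_k}^2\exp(-c2^{j/2}).$$
Finally, $2^{-k/d}a_{m_k}=n^{-1/d}\beta(m_k)\le2^{j+1}\omega_n(s)$, and the weights $N_J/n$ in one generation sum to at most one. The remaining leaves thus contribute at most
$$C\omega_n(s)^2\sum_{j\ge1}4^j\exp(-c2^{j/2})\le C\omega_n(s)^2.$$

**Step 3: displacement.** Over the reached boxes of generation $k$, the sub-Gaussian maximal inequality gives $\mathbb E\max_J\theta_J^2\le C(k+1)/m_k$. Also, $\|\Psi_k-I\|_\infty\le C2^{-k/d}\max_J|\theta_J|$. By Minkowski's inequality,
$$(\mathbb E\|\Phi-I\|_\infty^2)^{1/2}\le Cn^{-1/2}\sum_{k\le\log_2n}\sqrt{k+1}\,2^{k(1/2-1/d)}.$$
This implies the remaining assertions. ∎

## B Proof of Proposition 3

The idea is that tight triples come in many shapes. Each shape is rare in the target, but the source contains more triples, over all shapes, than a Lipschitz map can steer.

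Put $h:=n^{-1/d}$ and fix an integer $\ell\ge2$, to be chosen. Constants depend only on $K$ and $p$.

**Step 1: many triples.** A triple $(x,x',x'')$ of distinct source points in $K$ has *type* $j\in\{1,\dots,\ell-1\}$ if
$$|x'-x|\le2^{-j}h,\qquad|x''-x|\le2^{j-\ell}h.$$
By Poissonization and thinning, we may couple the source sample with a Poisson process of intensity $pn/2$ on $K$, which it contains with probability tending to one.

Partition $K$ into cubes with side in $[3h,4h]$. Each contains exactly three Poisson points with probability at least $c$. Given this, list the points in random order. Consider the event that $x$ is at distance at least $h$ from the boundary of the small cube, and that
$$2^{-j-1}h<|x'-x|\le2^{-j}h,\qquad|x''-x|\le2^{j-\ell}h.$$
It has probability at least $c2^{-d\ell}$, and these events are disjoint for different $j$. The cubes are independent. So, with probability tending to one, there are
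$$M:=\lceil c_1\ell\,2^{-d\ell}n\rceil$$
disjoint triples, each with a type. Condition on the source sample and fix them.

**Step 2: union bound.** Suppose that an admissible $G$ has $nw_n(G)<M2^{-\ell}h/2$. In an optimal matching, at least $M/2$ triples then have all three errors at most $2^{-\ell}h$. In particular, $G(K)$ lies in a fixed bounded set.

Fix $r\ge1$. For large $n$, the $S$-Lipschitz maps from $K$ to that set have a uniform $Srh$-net of cardinality at most $\exp(C_2n/r^d)$. This follows from the entropy bound $Ct^{-d}$ at radius $t$ for bounded 1-Lipschitz functions [16, Theorem 2.7.1]; specifying the value at one point adds only $O(\log n)$.

Let $g$ be a net element close to $G$. The partners $(y,y',y'')$ of a well-matched triple of type $j$ lie in $V$ for large $n$, and satisfy
$$|y-g(x)|\le2Srh,\qquad|y'-y|\le3S2^{-j}h,\qquad|y''-y|\le3S2^{j-\ell}h.$$
For three specified target indices, this has probability at most $C_3S^{3d}r^d2^{-d\ell}n^{-3}$. Choose $r$ so that $C_3S^{3d}r^d2^{-d\ell}=e^{-4}$.

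Different triples use disjoint target indices, so these probabilities multiply. Sum over $g$, over the set of well-matched triples, and over their partners' indices. The probability that such a $G$ exists is at most
$$\exp(C_2n/r^d)\,2^M e^{-2M}.$$
Take $\ell=\lceil C_4S^{3d}\rceil$ with $C_4$ large. Then $r\ge1$ and
$$C_2n/r^d=e^4C_2C_3S^{3d}2^{-d\ell}n\le M,$$
so the probability tends to zero. Outside this event, $w_n(G)\ge\frac12c_12^{-(d+1)\ell}h$ for every admissible $G$. ∎

## C Proof of Proposition 4

We show that a map with small misfit is nearly rigid, and that there are too few nearly rigid maps to fit the target sample. We use the following published results on a fixed cube.

- **Rigidity** [9, Theorem 3.1]. For $G\in W^{1,2}$ in dimension two, some rotation $O$ satisfies $\int|\nabla G-O|^2\le C\int\operatorname{dist}^2(\nabla G,SO(2))$.
- **Sobolev entropy** [4]. In dimension two, the unit ball of $W^{1,4}$ has a uniform $t$-net of cardinality at most $\exp(Ct^{-2})$.
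- **Monotone entropy** [16, Theorem 2.7.5]. For any probability measure $\nu$ on the line, the monotone functions with values in $[0,1]$ have an $L^1(\nu)$ $t$-net of cardinality at most $\exp(C/t)$.

Let $K_i:=[i/10,1-i/10]^d$, and assume $s\le1$. By (M1), for a large constant $A\ge1$, the event
$$\mathcal W\big((\mathcal P_K)_\sharp P_n,(\mathcal P_K)_\sharp P\big)+\mathcal W\big((\mathcal P_K)_\sharp Q_n,(\mathcal P_K)_\sharp Q\big)\le Aa_n\tag{2}$$
has probability at least $1-\eta/3$. Set $\delta:=s+Aa_n$. Since $\omega_n(s)\le a_n$, we need only consider maps with $w_n(G)\le a_n$.

**Step 1: rigidity.** Assume (2). Let $\chi$ be a fixed Lipschitz function with values in $[0,1]$, equal to one on $K_2$ and to zero outside $K_1$.

The hypotheses imply that $Q$ has density $p$ in the interior of $K$, and that $\chi\circ G$ vanishes outside that interior. Thus $\chi$ and $\chi\circ G$ both factor through $\mathcal P_K$. From (2) and $w_n(G)\le a_n$,
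$$\Big|\int_K\chi\circ G-\int\chi\Big|\le CAa_n.$$
The straight homotopy from $I$ to $G$ keeps $\partial K$ away from $K_1$. So $G|_K$ has degree one over $K_1$, and
$$\int_K(\chi\circ G)\det\nabla G=\int\chi.$$
Hadamard's inequality gives $\det\nabla G\le(1+s)^d$. Since $\chi\circ G=1$ on $K_3$, we obtain
$$\int_{K_3}\big((1+s)^d-\det\nabla G\big)\le C\delta.\tag{3}$$

*Case $d=1$.* By (3), the nondecreasing function $v:=(1+s)I-G$ has oscillation at most $C\delta$ on $K_3$. So $G=I+z+O(\delta)$ there, for a constant $|z|\le1/20$.

Let $f$ be zero to the left of $K_4$, one to its right, and affine on $K_4$. As for $\chi$, we have $|\int(f\circ G-f\circ T)\,dP|\le C\delta$. The integrand vanishes outside $K_3$, and the integral equals $pz+O(\delta)$. Hence $|z|\le C\delta$, and $|v|\le C\delta$ on $K_3$.

*Case $d=2$.* A matrix $Z$ whose rows have norm at most one satisfies
$$\operatorname{dist}^2(Z,SO(2))\le8(1-\det Z).$$
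This is immediate if $\det Z\le0$. Otherwise, write $Z=YO$ with $O$ a rotation and $Y$ triangular with positive diagonal. Each diagonal entry of $Y$ is at least $\det Z$. Its $i$-th row is therefore at squared distance at most $2(1-\det Z)$ from the $i$-th basis vector.

By (3) and rigidity, $\int_{K_3}|\nabla G-(1+s)O|^2\le C\delta$ for some rotation $O$. As $\nabla G$ is bounded, $G$ is within $C\delta^{1/4}$, in $W^{1,4}(K_3)$, of an affine map with bounded coefficients.

Let $\hat P_n$ be the restriction of $P_n$ to $K_3$. In both cases, $G|_{K_3}$ belongs to a deterministic class. For $0<t\le1/2$, this class has a $t$-net $\mathcal N_t$ in $L^1(\hat P_n)$, depending only on the source sample, with
$$\log|\mathcal N_t|\le\begin{cases}C\delta/t&d=1,\\ C\delta^{1/2}t^{-2}+C\log(1/t)&d=2.\end{cases}\tag{4}$$

**Step 2: a small-ball estimate.** For a signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz functions vanishing outside $K_4$.

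For an integer $k$, choose $M=k^d$ cubes of side $c/k$, whose neighborhoods of radius equal to their diameter are disjoint and contained in $K_4$. Put $m:=n/M$. Each cube contains $c'm$ target points in expectation. If $m\ge m_0(\eta,p)$, the Chebyshev and Markov inequalities show that, with probability at least $1-\eta/3$, at least half of the cubes contain $c'm/2$ points or more.

Condition on the source sample, on the target points outside the cubes, and on which cube contains each other target point. Assume that the preceding event holds. Resample the target points inside their cubes to obtain a conditionally independent copy $\tilde Q_n$ of $Q_n$.

Let $Z_J$ be the total length of an optimal matching between the two copies in the cube $J$. Take a Kantorovich potential $f_J$ for this matching, with $0\le f_J\le\operatorname{diam}J$, and extend it by $y\mapsto\max_{x\in J}(f_J(x)-|x-y|)_+$. These extensions have disjoint supports, so their sum is an admissible test function. Therefore
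$$n\|Q_n-\tilde Q_n\|_*\ge\sum_JZ_J.$$
The $Z_J$ are conditionally independent. By (M3), each well-filled cube has $Z_J\ge ck^{-1}ma_m$ with probability at least $1/2$. Set
$$t:=c_1n^{-1/d}\beta(m),$$
with $c_1$ small. Hoeffding's inequality gives $\mathbb P(\|Q_n-\tilde Q_n\|_*\le4t)\le e^{-M/16}$, conditionally. By independence and the triangle inequality, every measure $\nu$ fixed by the conditioning satisfies
$$\mathbb P(\|\nu-Q_n\|_*\le2t)\le e^{-M/32}.\tag{5}$$

**Step 3: conclusion.** We have $G^{-1}(K_4)\subset K_3$. If $w_n(G)\le t$, some $g\in\mathcal N_t$ therefore satisfies $\|g_\sharp\hat P_n-Q_n\|_*\le2t$. By (5), this has probability at most $e^{-M/64}$, provided that $\log|\mathcal N_t|\le M/64$. We arrange this using (4), with a large constant $C'$.

- If $d=1$, then $t=c_1(nM)^{-1/2}$. Take $M=\lceil C'\delta^2n\rceil$. Then $M\ge C'A^2$ and $m\asymp\delta^{-2}$.
- If $d=2$, then $t\ge cn^{-1/2}$, so $\log|\mathcal N_t|\le C\delta^{1/2}n$. Take for $M$ the least square above $C'\delta^{1/2}n$. Then $m\asymp\delta^{-1/2}\ge c\min\{n,s^{-2}\}^{1/5}$.

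Choosing $A$ large, then $s_0$ small and $n_0$ large, ensures that $e^{-M/64}\le\eta/3$ and $m\ge m_0$. In both cases $t\ge c\,\omega_n(s)$. Thus, with probability at least $1-\eta$, every admissible $G$ has $w_n(G)\ge\min\{t,a_n\}\ge c\,\omega_n(s)$. ∎

## D Proof of Theorem 1

For the upper bound, use $G=I$ and (M1) when $s=0$. For $0<s\le1$, apply Proposition 2 to the two samples, obtaining $\Phi$ and $\tilde\Phi$. The map $H:=\tilde\Phi^{-1}\circ\Phi$ satisfies
$$\operatorname{Lip}(H)\le\frac{1+s/3}{1-s/3}\le1+s,\qquad\mathbb E\,\mathcal W_2^2(H_\sharp U_n,U_n')\le C\omega_n(s)^2.\tag{6}$$
For $s>1$, use the map constructed for $s=1$.

Proposition 3, with $V=\mathbb R^d$, gives the lower bound if $d\ge3$ or if $s$ is bounded away from zero. It remains to treat $d\le2$ and small $s$.

A 1-Lipschitz map pushing $U$ to $U$ preserves the mean distance between two points. It is therefore an isometry, and hence a symmetry of the cube. By Arzelà–Ascoli, there is $s_1\in(0,1)$ such that every $(1+s_1)$-Lipschitz $G$ with $\mathcal W(G_\sharp U,U)\le s_1$ is within $1/20$ of a symmetry.

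By (M1), with probability tending to one, this applies to all $(1+s_1)$-Lipschitz maps with $w_n(G)\le a_n$. There are at most eight symmetries, and each preserves the law of the target sample. Apply Proposition 4 to each, with $\eta=1/20$. For $s\le\min\{s_0,s_1\}$ and large $n$, the infimum is at least $c\,\omega_n(s)$ with probability at least $1/2$. ∎

## E Proof of Proposition 5

For $d\ge3$, take $\Phi=I$ and use (M1). Assume $d\le2$.

**Step 1: reduction to a uniform density.** Extend $\rho$ to a positive Hölder function on a closed ball containing $\Omega_P$ in its interior. By the theorem of Dacorogna and Moser [7], this ball has a $C^1$ diffeomorphism $\phi$ whose Jacobian is proportional to $\rho$. Then $\phi_\sharp P$ is uniform on $\Omega':=\phi(\Omega_P)$.

Suppose that $\Phi_0$ is the identity outside $\Omega'$ and that $\operatorname{Lip}(\Phi_0-I)\le s'$. The map $\Phi:=\phi^{-1}\circ\Phi_0\circ\phi$ satisfies $\|\Phi-I\|_\infty\le Cs'$ and, almost everywhere,
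$$\nabla\Phi(x)=\nabla\phi(\Phi(x))^{-1}\,\nabla\Phi_0(\phi(x))\,\nabla\phi(x).$$
Since $\nabla\phi$ is uniformly continuous, $\Phi$ and $\Phi^{-1}$ are $(1+s)$-Lipschitz on the ball when $s'$ is a small enough constant. The quantities to be bounded change only by constant factors.

We may thus assume that $P$ is uniform on $\Omega'$ and construct $\Phi_0$. For $d=1$, this is Proposition 2.

**Step 2: planar domains.** Rescale so that $\Omega'\subset[0,1]^2$. Its boundary is a bi-Lipschitz image of a Lipschitz boundary, so it meets $O(2^j)$ dyadic squares of side $2^{-j}$. Let $\mathcal J$ be the family of maximal dyadic squares in the interior of $\Omega'$. It has $O(2^j)$ members of side $2^{-j}$.

Conditionally on the counts $N_J$, apply Proposition 2 with slack $s'$ in each nonempty $J\in\mathcal J$. Glue the resulting maps into $\Phi_0$, and put $\bar P_n:=\sum_J(N_J/n)U_J$. Writing $|J|$ for area,
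$$\mathbb E\,\mathcal W((\Phi_0)_\sharp P_n,\bar P_n)\le\frac Cn\sum_J|J|^{1/2}\,\mathbb E\sqrt{N_J}\le Cn^{-1/2}.$$
A binomial variable satisfies $\mathbb E(N+1)^{-1}\le1/\mathbb EN$. Hence
$$\mathbb E\|\Phi_0-I\|_\infty^2\le C\sum_J|J|\,\mathbb E(N_J+1)^{-3/4}\le C\sum_j2^{-j}\min\{1,(n4^{-j})^{-3/4}\}\le Cn^{-1/2}.$$

It remains to compare $\bar P_n$ with $P$. Telescoping a Lipschitz test function over the dyadic partitions gives
$$\mathcal W(\bar P_n,P)\le C\sum_{j\ge1}2^{-j}\sum_{D\text{ of side }2^{-j}}|\bar P_n(D)-P(D)|.$$
Fix $j$. The squares $D$ contained in a given $J\in\mathcal J$ contribute $|P_n(J)-P(J)|$ to the inner sum. This has mean at most $C|J|^{1/2}n^{-1/2}$, and summing over $J$ of side at least $2^{-j}$ gives $Cjn^{-1/2}$.

Any other square $D$ of positive mass meets the boundary and has $\bar P_n(D)=P_n(D)$. These squares contribute at most $Cn^{-1/2}$ in mean. Summing over $j$ yields $\mathbb E\,\mathcal W(\bar P_n,P)\le Cn^{-1/2}$. ∎

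## F Proof of Theorem 6

Write $\|\cdot\|_n$ for the $L^2(P_n)$ norm, and set $\mathcal C(G):=\|I-G\|_n^2$.

**Step 1: a basic inequality.** We use the standard strong convexity argument, as in [11, 13]. For $x,x'\in\Omega_P$ and $y=T_0(x')$, put
$$D(x,y):=f_0(x)-f_0(x')-\langle y,x-x'\rangle.$$
By (S2), $D(x,y)\asymp|T_0(x)-y|^2$. Moreover, $|x-y|^2-2D(x,y)$ is a function of $x$ plus a function of $y$. There is thus a random number $b_n$ such that every bijection $\sigma$ between the samples satisfies
$$c\|\sigma-T_0\|_n^2\le\mathcal C(\sigma)-b_n\le C\|\sigma-T_0\|_n^2.$$
If $G$ takes values in $B_R$ and $\sigma$ attains $w_n(G)$, then
$$|\mathcal C(G)-\mathcal C(\sigma)|\le4Rw_n(G),\qquad\|G-\sigma\|_n^2\le2Rw_n(G).$$
It follows that
$$c\|G-T_0\|_n^2-6Rw_n(G)\le\mathcal C(G)-b_n\le C\|G-T_0\|_n^2+Cw_n(G).$$

By (G1) and (G3), $\mathcal L_n(G_n)\ge\mathcal C(G_n)+6R(w_n(G_n)-2\epsilon_n)$. Let $F:\Omega_P\to B_R$ be $L$-Lipschitz. By Kirszbraun's theorem and (G2), it has an $\varepsilon_n$-approximation in $\mathcal G_n$. Comparing $G_n$ with this approximation gives
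$$\|G_n-T_0\|_n^2\le C\big(\|F-T_0\|_\infty^2+\lambda_nw_n(F)+\lambda_n\varepsilon_n+\epsilon_n\big).\tag{7}$$

**Step 2: choice of $F$.** The points $T_0^{-1}(y_j)$ form a sample from $P$. If $L_0<L$, choose $s>0$ with $(1+s)^2L_0\le L$. Let $\Phi$ and $\tilde\Phi$ be given by Proposition 5 for the samples $(x_i)$ and $(T_0^{-1}(y_j))$. If $L_0=L$, take $\Phi=\tilde\Phi=I$ and use (M1) instead.

In both cases, $F:=T_0\circ\tilde\Phi^{-1}\circ\Phi$ is $L$-Lipschitz, and
$$\mathbb E\big[w_n(F)+\|F-T_0\|_\infty^2\big]\le Cr_n.$$
We also have
$$\mathbb E\,\mathcal W_2^2(P_n,P)\le\mathbb E\big[2\|\Phi-I\|_\infty^2+4R\,\mathcal W(\Phi_\sharp P_n,P)\big]\le Cr_n.$$

The map $u:=G_n-T_0$ is bounded and $C$-Lipschitz. Thus $\|u\|_{L^2(P)}\le\|u\|_n+C\mathcal W_2(P_n,P)$, and (7) gives the $L^2$ bound.

Finally, (S1) implies that $P(x+B_r)\ge cr^d$ for $x\in\Omega_P$ and $r\le1$. Integrating over a ball of radius $c\|u\|_\infty$ around a maximizer of $|u|$ gives $\|u\|_\infty^{d+2}\le C\|u\|_{L^2(P)}^2$. ∎

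## G Proof of Proposition 8

**Step 1: maps near $T_0$.** Change coordinates by $x\mapsto4\Lambda x$ in the source, and by $y\mapsto4(y+q(1)\mathbf 1)$ in the target. Both laws then have density $4^{-d}$ on $[0,1]^d$. The map $T_0$ becomes the identity on this cube and remains increasing in each coordinate.

The maps in statement 1 now have $\mu$-Lipschitz coordinates and are within $1/20$ of $T_0$. Their misfits are multiplied by four.

In case (a), apply Proposition 3 with $K=[1/4,3/4]^d$, $V=(0,1)^d$ and $S=\mu\sqrt d$. In case (b), apply Proposition 4 with $s=0$. Statement 1 holds for large $n$ with probability at least $0.95$. In case (a), the constant $c_*$ depends on $d$ and $\mu$, but *not on $\Lambda$*.

**Step 2: the competitor in case (b).** Apply Proposition 5 to the samples $(x_i)$ and $(-y_j)$, with $(1+s)^2\le2$. The map $F:=-\tilde\Phi^{-1}\circ\Phi$ is 2-Lipschitz, and $\mathbb Ew_n(F)\le Cn^{-1/d}=o(a_n)$. Markov's inequality gives statement 2 with probability tending to one.

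**Step 3: the competitor in case (a).** Here constants depend only on $d$. Apply (6), with $s=1$, to the uniform samples $u_i:=\psi^{-1}(x_i)$ and $u_j':=\psi^{-1}(-y_j)$. We obtain a 2-Lipschitz $H$ and a permutation $\sigma$ such that
$$e_i:=|H(u_i)-u'_{\sigma(i)}|\quad\text{satisfies}\quad\mathbb E\frac1n\sum_ie_i^2\le Cn^{-2/d}.$$
By Proposition 2, $\|H-I\|_\infty\to0$ in probability.

The map $F_0:=-\psi\circ H\circ\psi^{-1}$ is $2\Lambda$-Lipschitz. Its errors $z_i:=y_{\sigma(i)}-F_0(x_i)$ satisfy $|z_i|\le e_i$.

Let $\delta_i$ be the distance from $x_i$ to the nearest other source point. The correction $x_i\mapsto z_i\mathbf 1_{|z_i|\le\Lambda\delta_i}$ is $2\Lambda$-Lipschitz. Extend it by Kirszbraun's theorem, add it to $F_0$, and project onto the cube $\Omega_Q$. This gives a $4\Lambda$-Lipschitz map $F$ with
$$w_n(F)\le\frac1n\sum_i|z_i|\mathbf 1_{|z_i|>\Lambda\delta_i}.$$
Put $\zeta:=\Lambda^{1/(4d)}$. We split the nonzero terms into three groups, with $\Lambda$ fixed and $n$ large.

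1. Indices with $e_i>\zeta n^{-1/d}$ contribute at most $C\zeta^{-1}n^{-1/d}$ in expectation.
2. Among the others, consider those for which $h\le\Lambda^{-1/2}$ at every coordinate of $u_i$. On an event of probability tending to one, uniform continuity of $h$ gives $|z_i|\le2\Lambda^{-1/2}e_i$ for all of them. Their expected contribution on that event is at most $C\Lambda^{-1/2}n^{-1/d}$.
3. Each remaining index has $\rho(x_i)\le\Lambda^{d-1/2}$ and $\delta_i<\zeta n^{-1/d}/\Lambda$. By continuity of $\rho$, this has probability at most $C\Lambda^{d-1/2}(\zeta/\Lambda)^d=C\Lambda^{-1/4}$. By Cauchy–Schwarz, these indices contribute at most $C\Lambda^{-1/8}n^{-1/d}$ in expectation.

By Markov's inequality, $w_n(F)\le C\Lambda^{-1/(8d)}n^{-1/d}$ with probability at least $0.95$ for large $n$. Choose $\Lambda$ so that $C\Lambda^{-1/(8d)}\le c_*$. ∎

## H Proof of Theorem 7

Sufficiency follows from Theorem 6.

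For necessity, let $r_n=n^{-1/d}$ if $\mu>1$, and $r_n=a_n$ if $\mu=1$. Suppose that $\lambda_nr_n\ge\gamma>0$ along a subsequence. If $\mu=1$ and $d\le2$, use case (b) of Proposition 8. Otherwise use case (a), after replacing $\mu$ by $\max\{\mu,4\}$, which only shrinks $\mathcal S(\mu)$.

Dilate the source by a factor $\kappa$ and the target by $\kappa':=\kappa L/(\mu\Lambda)$. For small $\kappa$, the new pair belongs to $\mathcal S(\mu)$, and the Lipschitz bound $\mu\Lambda$ becomes $L$. Work on the event of Proposition 8.

The rescaled competitor has transportation cost at most $C\kappa^2$, where $C$ does not depend on $\kappa$. Approximating it in $\mathcal G_n$ and using (G3), we get
$$\mathcal L_n(G_n)\le C\kappa^2+\kappa'c_*\lambda_nr_n+o(1).$$

Suppose that $\|G_n-T_0\|_\infty\le\kappa'/80$. For small $\kappa$, the values of $G_n$ on $\Omega_P$ then lie in the interior of $B_R$. The projection in (G2) is inactive, so $G_n$ has $L$-Lipschitz coordinates there. Proposition 8 and $\epsilon_n=o(r_n)$ give, for large $n$,
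$$\mathcal L_n(G_n)\ge\lambda_n(2\kappa'c_*r_n-2\epsilon_n)\ge\tfrac32\kappa'c_*\lambda_nr_n.$$
Along the subsequence, these two bounds imply
$$\tfrac12\kappa'c_*\gamma\le C\kappa^2+o(1).$$
Since $\kappa'$ is proportional to $\kappa$, this is impossible when $\kappa$ is a small enough constant. Hence $\|G_n-T_0\|_\infty>\kappa'/80$ with probability at least $0.9$, for all large $n$ in the subsequence. ∎

**Remark.** The hypotheses of [10] take $R=L$. They also require $L^{-1}\le\rho\le L$, $\nabla T_0\succeq L^{-1}$, and a $C^2$ norm of $T_0$ at most $L$. The mirror example can meet all of these.

Indeed, $|h'|\le C\Lambda^2h^3$, and $h(t)=1$ whenever $h'(1-t)\ne0$. So the second derivatives of the unscaled map are at most $C\Lambda^2$, with $C$ absolute. Each coordinate function is affine near its endpoints, so the map extends smoothly beyond $\Omega_P$.

Fix $\mu$ large, then $\Lambda$ as in case (a), and take $\kappa=\sqrt\mu\,\Lambda$, so that $\kappa'=L/\sqrt\mu$. The rescaled $T_0$ has $C^2$ norm at most $C(d)L/\sqrt\mu\le L$, and $\nabla T_0\succeq L/(\mu\Lambda^2)$. The source law does not depend on $L$. All the requirements therefore hold for large $L$.

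Repeat the argument above, bounding the competitor's transportation cost by $4L^2$. It shows that the estimator with $\epsilon_n=o(n^{-1/d})$ and $\lambda_n=\gamma n^{1/d}$ is inconsistent once the constant $\gamma$ is large enough.
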